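# Aligned Gradient Compression: When Non-IID Data Costs No Extra Communication

Claude

*Autonomous unpublished manuscript*

***Abstract*—Aggressive gradient compression and Non-IID data are widely seen as a bad combination. We prove that, for a broad class of heterogeneity, the penalty can be removed entirely. In our model, the bias of a worker on a parameter is an arbitrary function of known attributes, and the relevant attributes vary across parameters. For every list of data volumes and every allocation of the budget, we determine the smallest possible aggregation error up to a factor that tends to one as compression becomes more aggressive. The limit is the error of the IID system with the same volumes and budgets, however strong the heterogeneity is. With $m$ worker types, compressing parameters separately can cost $m$ times as much. The scheme makes the biases of all workers fall into one low-dimensional subspace. Without gradient noise, it recovers the exact weighted gradient from $(1+o(1))d$ numbers in total, where $d$ is the model size. We also find the exact price, for linear schemes, of heterogeneity that persists across parameters.**

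***Index Terms*—Gradient Compression, Non-IID, Rate Allocation, Interference Alignment**

## I. Introduction

Convergence bounds for compressed SGD with error feedback contain a heterogeneity term $\zeta$ that grows more harmful as compression ratios fall [2]. Lu et al. [1] asked how a fixed budget should be divided among workers with different data distributions and volumes. Their method, DAGC, minimizes the coefficient of $\zeta$ in one such bound. This leaves a more basic question: how much of the Non-IID penalty is unavoidable?

For IID Gaussian gradients, the best aggregation error is known from the CEO problem [3], [4], [9]. Heterogeneity adds further latent sources that the workers observe but the server does not want. Existing results with several latent sources are tight only under restrictions such as two encoders, symmetry or high resolution [11]–[13]. Gradient compression is used in the opposite regime, with many workers that each send very little.

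Our starting observation is that two workers can agree on one parameter and disagree on another. A worker can use this by mixing parameters with signs determined by its own attributes. The global gradient then reaches the server along a different direction from each worker, while all the biases fall into one small subspace.

The technical challenge is to align the biases without amplifying sampling noise, and for arbitrary unequal budgets. We do this with orthonormal features and a successive decoder whose error obeys a scalar recursion.

The contributions are as follows:

- We give a linear, one-round, stateless compressor that recovers the exact weighted gradient from almost $d$ numbers in total (Theorem 1).
- For every allocation of small per-worker budgets, we prove that the optimal Non-IID error matches the optimal IID error, including the constant (Theorem 2, the main result).
- We prove that treating parameters separately can lose a factor equal to the number of worker types (Theorem 3).
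- We find the optimal allocation, and the optimal total budget among all interactive protocols (Theorem 4). For linear schemes, persistent heterogeneity costs exactly a fractional covering number (Theorem 5).

Sec. II sets up the model and Sec. III gives examples. Sec. IV contains the theorems, the algorithm and the proofs. Sec. V evaluates the bounds, Sec. VI reviews related work, and Sec. VII concludes.

## II. Preliminaries

Logarithms are natural, and $[n]=\{1,\dots,n\}$.

**Distributed ML:** Worker $i\in[n]$ has $v_i$ samples and a local gradient $X_i\in\mathbb R^d$. Its sampling noise has variance $s_i=\sigma^2/v_i$ per coordinate. We order the workers from small to large, so $s_1\ge\dots\ge s_n$.

**Non-IID:** The parameters form a tensor indexed by $k\in[\lambda]^t$, so $d=\lambda^t$. Worker $i$ has an *attribute* $z_i(j,u)$ in a finite set $\mathcal A$ for each index $u$ of each mode $j$. Its *type* at parameter $k$ is
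$$c_{ik}=(z_i(1,k_1),\dots,z_i(t,k_t))\in\mathcal C:=\mathcal A^t,\qquad m:=|\mathcal C|\ge2 .$$
For a weight matrix, a row attribute may record whether the worker holds a label, and a column attribute whether a feature occurs in its data. For $t=1$, each parameter simply has its own clustering of the workers.

The local gradients are
$$X_{ik}=G_k(c_{ik})+\xi_{ik},$$
where the $G_k:\mathcal C\to\mathbb R$ are unknown and $\xi_i$ is sampling noise. Given a positive probability vector $w$ on $\mathcal C$, the global gradient and the bias are
$$g_k=\sum_c w_cG_k(c),\qquad H_k(c)=G_k(c)-g_k .$$
The IID case is $H=0$. Each worker knows its own attributes, and the server knows all of them. Attributes do not change during training.

**Gradient Compression:** In a *one-round scheme* with allocation $R=(R_1,\dots,R_n)$, worker $i$ sends one of at most $e^{dR_i}$ messages. Encoders and decoder are arbitrary and may share randomness. The error is $d^{-1}\mathbb E\|\hat g-g\|^2$. Let $D(R)$ be the upper limit of the optimal error as $\lambda\to\infty$.

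In an *interactive protocol*, workers speak repeatedly and see all earlier messages for free. We use the standard rectangle property: once the random seeds are fixed, the inputs that produce a given transcript form a product set.

**The IID benchmark:** Given a signal variance $V$, let $F_0^\star=1/V$ and define $F_i^\star\ge F_{i-1}^\star$ by
$$s_i(F_i^\star-F_{i-1}^\star)+\log\frac{F_i^\star}{F_{i-1}^\star}=2R_i,\qquad D^\star(R):=\frac1{F_n^\star}. \tag{1}$$
This quantity does not involve the heterogeneity.

## III. Motivating Examples

**Three workers:** Let $X_1=(a,b)$, $X_2=(a',b)$ and $X_3=(a,b')$. The server wants $a+a'$ and $b+b'$. Treating the two parameters separately takes four numbers. Three suffice: the workers send $a+b$, $-a'+b$ and $a-b'$, and the server subtracts each of the last two from the first.

**A weight matrix:** Take an $\ell\times\ell$ matrix with row attributes $x_u=\pm1$ and column attributes $x'_v=\pm1$. Any function of two signs can be written as
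$$G_{uv}=g_{uv}+A_{uv}x_u+B_{uv}x'_v+C_{uv}x_ux'_v .$$
A worker sends the single number
$$\sum_{u,v}x_ux'_vG_{uv}=\sum_{u,v}g_{uv}x_ux'_v+\sum_vx'_v\sum_uA_{uv}+\sum_ux_u\sum_vB_{uv}+\sum_{u,v}C_{uv}.$$
The $3\ell^2$ bias terms have collapsed into $2\ell+1$ sums, and these sums are the same for every worker.

## IV. Theoretical Analysis

This section answers the following question: **given the data volumes and the budgets, how much does heterogeneity add to the smallest possible aggregation error?**

We first state the assumptions and the main theorems (Secs. IV-A to IV-C). We then treat allocation and persistent heterogeneity (Sec. IV-D), give the algorithm (Sec. IV-E), and prove the results (Secs. IV-F and IV-G).

### A. Regularity assumptions

**Assumption 1.** All attributes are independent. Those of worker $i$ have a law $\nu_i$ with $\nu_i(a)\ge\eta>0$ for every $a\in\mathcal A$.

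A worker may therefore have one favorite type on almost all parameters. We call the model *balanced* if $\mathcal A=\{\pm1\}$ and all $\nu_i$ and $w$ are uniform.

**Assumption 2.** The attributes and $g,H,\xi_1,\dots,\xi_n$ are independent, with $g\sim N(0,VI)$ and $\xi_i\sim N(0,s_iI)$, $s_i>0$. The $H_k$ are i.i.d. with mean zero, and $\mathbb E\sum_cw_cH_k(c)^2\le\zeta^2$ for some $\zeta>0$. Their law is otherwise arbitrary.

### B. The communication cost of heterogeneity

**Theorem 1** (Exact aggregation without noise). Let $\xi=0$, $\mathcal A=\{\pm1\}$, and let Assumption 1 hold. Fix weights $p_i>0$, $\varepsilon\in(0,1)$ and a divisor $\ell$ of $\lambda$. Suppose
$$n\ge\eta^{-t}\big(2(\ell+1)^t+8\log(d/\varepsilon)\big).$$
With probability at least $1-\varepsilon$ over the attributes, both of the following hold.

- One linear scheme recovers $\sum_ip_iX_i$ exactly for every $G$. Each worker sends at most $\ell^{-t}d$ numbers, and the total is $(1+1/\ell)^td$.
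- Every exact linear scheme in which each number involves only one parameter sends at least $2^td$ numbers.

**Theorem 2** (Non-IID matches IID for every allocation). Let Assumptions 1 and 2 hold. For every $\rho_0>0$ there are $\rho\in(0,\rho_0]$ and $C<\infty$, depending only on $\rho_0,w,\eta,t$, with the following property. For all $n$, all data volumes, and every allocation with $\delta:=\max_iR_i\le1/C$,
$$0\le\log\frac{D(R)}{D^\star(R)}\le C\delta\log\frac V{D^\star(R)}+\rho\log\Big(1+\frac{\zeta^2}{\rho D^\star(R)}\Big). \tag{2}$$
In the balanced model, (2) holds with $C=4\ell^t$ and $\rho=(1+1/\ell)^t-1$ for every integer $\ell\ge1$.

Call a protocol *separable* if it splits the parameters into groups on which each worker's type is constant, and handles each group using only that group's data. Within a group it may be nonlinear and interactive. Coordinate-wise quantizers, hard thresholds and random sparsifiers are separable.

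**Theorem 3** (The cost of separate compression). Let $w$ be uniform and let the $G_k(c)$ be i.i.d. $N(0,mV)$, with noise as in Assumption 2. That assumption then holds with $\zeta^2=(m-1)V$. Every separable protocol with error $D$ that sends $dR_{\rm tot}$ nats in total satisfies
$$R_{\rm tot}\ge\frac m2\log\frac VD .$$

### C. Analysis of the bounds

- *Without gradient noise.* Any exact linear scheme needs $d$ numbers, even with IID data, so Theorem 1 is optimal up to the factor $(1+1/\ell)^t$. The scheme does not depend on $G$. If the model holds at every iterate, gradient descent follows its uncompressed trajectory, and its rate contains neither $\zeta$ nor a compression ratio.

- *With gradient noise.* Let $\delta\to0$ and then $\rho_0\to0$ in (2). This gives $D(R)/D^\star(R)\to1$, uniformly over $n$, the volumes and the allocations, provided $D^\star$ stays bounded away from zero. The theorem also covers $H=0$, so the IID and Non-IID optima agree in the limit. In the balanced model, $\ell\approx\delta^{-1/(t+1)}$ gives a relative gap of $O(\delta^{1/(t+1)}\log(1/\delta))$.

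- *The role of Assumption 1.* If each worker has a single type on all parameters, every protocol is separable, and Theorem 3 applies to all of them. Thus Theorem 2 fails at $\eta=0$ and holds for every $\eta>0$.

The limiting statement does not need finitely many types.

**Corollary 1.** Let the attributes be real-valued and i.i.d. with any law $\nu$, and let $w=\nu^{\otimes t}$. Let Assumption 2 hold for jointly measurable $H_k$, with integrals in place of sums. Then $D(R)/D^\star(R)\to1$ as $\delta\to0$, in the same uniform sense.

### D. The optimal allocation and persistent heterogeneity

**Theorem 4** (Optimal allocation). Let Assumptions 1 and 2 hold.

(a) Among allocations with $\sum_iR_i=R_{\rm tot}$ and $R_i\le\delta$, the benchmark $D^\star$ is minimized by filling the workers to the cap $\delta$ in decreasing order of data volume.

(b) Let $s=\min_is_i$. Every interactive protocol with error $D$ that sends $dR_{\rm tot}$ nats satisfies
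$$R_{\rm tot}\ge\frac12\log\frac VD+\frac s2\Big(\frac1D-\frac1V\Big). \tag{3}$$
For fixed $D<V$ and $s$, one-round schemes attain (3) in the limit as the number of workers with variance $s$ tends to infinity.

By (2), the allocation in (a) is asymptotically optimal for the true error under that cap. This supports the preference for large workers in [1]. Comparing (3) with Theorem 3 as $s\to0$ shows that separable protocols can need $m$ times the optimal budget.

Now suppose that a worker can take only some of the types. Let $t=1$ and $\xi=0$. There are finitely many populations of $n$ workers each. All attributes are independent, and those of population $u$ have a common law with support $S_u$, where $\bigcup_uS_u=\mathcal C$. Define
$$\tau=\min\Big\{\sum_ux_u:\ x\ge0,\ \sum_{u:\,c\in S_u}x_u\ge1\text{ for all }c\Big\}.$$

**Theorem 5** (Persistent heterogeneity). Every linear scheme that recovers $g$ for all $G$ sends at least $\tau d$ numbers. For every $\varepsilon>0$ and all large $d$, a total of $(\tau+\varepsilon)d$ numbers suffices, with probability tending to one as $n\to\infty$.

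### E. The algorithm

We cut the parameters into *tiles* of $K$ entries. On each tile, worker $i$ has a feature vector $\phi_i=(y_i,\psi_i)\in\mathbb R^K\times\mathbb R^{\rho K}$, known to the server, whose squared entries are at most $B$. Lemma 2 constructs these vectors. The server estimates $g$ together with a short vector $h$ that summarizes all the biases. Workers with $R_i=0$ are skipped.

> **Algorithm 1: Aligned gradient compression on one tile**
>
> **Setup.** Put $F_0=1/V$ and $F'_0=\rho/\zeta^2$. For $i=1,\dots,n$, put
> $$P_i=s_i+\frac1{F_{i-1}}+\frac\rho{F'_{i-1}},\qquad \gamma_i=\frac{2R_i}{(1+2BKR_i)P_i},$$
> $$F_i=F_{i-1}+\gamma_i,\qquad F'_i=F'_{i-1}+\gamma_i .$$
>
> **Worker $i$.** Compute $U_i=\langle y_i,X_i\rangle$. Convey $Y_i=U_i+W_i$, where $W_i\sim N(0,P_i/(2R_i))$ is independent noise.
>
> **Server.** Start from $\hat g=0$ and $\hat h=0$. For $i=1,\dots,n$, compute $\Delta_i=Y_i-\langle y_i,\hat g\rangle-\langle\psi_i,\hat h\rangle$ and update
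> $$\hat g\leftarrow\hat g+\frac{\gamma_i}{F_{i-1}}\Delta_iy_i,\qquad \hat h\leftarrow\hat h+\frac{\gamma_i}{F'_{i-1}}\Delta_i\psi_i .$$
>
> **Return** $\hat g$.

The noise $W_i$ stands for quantization. Lemma 3 replaces it by a code across many tiles.

### F. Proof of Theorems 1, 2, 3

Fix $r,\ell\ge1$ and $\theta_1,\dots,\theta_r\in(0,1)$. Let $x(j,u)$, for $j\in[r]$ and $u\in[\ell]$, be independent signs with $\Pr[x(j,u)=1]=1-\theta_j$. Put
$$e_j(1)=\sqrt{\frac{\theta_j}{1-\theta_j}},\qquad e_j(-1)=-\sqrt{\frac{1-\theta_j}{\theta_j}},\qquad \chi_\alpha(x)=\prod_{j:\alpha_j\ne0}e_j(x(j,\alpha_j))$$
for $\alpha\in\{0,\dots,\ell\}^r$. Each factor has mean zero and variance one, so the $\chi_\alpha$ are orthonormal.

Let $\partial$ be the set of $\alpha$ with a zero entry. For $k\in[\ell]^r$, write $x_k=(x(j,k_j))_j$. Let $\mu$ be the law of $r$ independent signs whose probabilities of being $1$ are $\theta_1,\dots,\theta_r$.

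**Lemma 1** (Alignment). Let $\Gamma_k:\{\pm1\}^r\to\mathbb R$ have $\mu$-mean $\bar\Gamma_k$. Then, for all $x$,
$$\sum_{k\in[\ell]^r}\chi_k(x)\Gamma_k(x_k)=\sum_{k\in[\ell]^r}\bar\Gamma_k\chi_k(x)+\sum_{\alpha\in\partial}h_\alpha\chi_\alpha(x). \tag{4}$$
Here $h=\sum_kh^{(k)}$, where $h^{(k)}$ is linear in $\Gamma_k-\bar\Gamma_k$ and $\|h^{(k)}\|^2=\operatorname{Var}_\mu\Gamma_k$.

*Proof.* The function $\chi_k\Gamma_k(x_k)$ depends on $r$ signs. It is therefore a combination of the $2^r$ functions $\chi_\alpha$ with $\alpha_j\in\{0,k_j\}$, and all these indices except $k$ lie in $\partial$.

We have $(1-\theta_j)e_j(1)^2=\theta_j$ and $\theta_je_j(-1)^2=1-\theta_j$. Weighting by $\chi_k^2$ thus gives $x_k$ the law $\mu$. Hence the coefficient of $\chi_k$ is $\mathbb E[\chi_k^2\Gamma_k]=\bar\Gamma_k$. The remainder $\chi_k(\Gamma_k-\bar\Gamma_k)$ has squared norm $\operatorname{Var}_\mu\Gamma_k$. ∎

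**Proof of Theorem 1.** Cut the tensor into cubes of side $\ell$. On one cube, take $r=t$ and $\theta_j=1/2$, so the $\chi_\alpha$ are $N=(\ell+1)^t$ monomials in the attributes.

Let $\bar p_k(c)=\sum_{i:c_{ik}=c}p_i$. The server announces these constants once. Put $\Gamma_k(c)=2^t\bar p_k(c)G_k(c)$, so that $\bar\Gamma_k=\sum_ip_iX_{ik}$. Worker $i$ can evaluate the left side of (4) at its own attributes $z_i$. If the vectors $(\chi_\alpha(z_i))_\alpha$ span $\mathbb R^N$, the values from $N$ suitable workers determine every coefficient in (4).

Reveal the workers one at a time. While their vectors do not span, some nonzero multilinear polynomial in the span of the $\chi_\alpha$ vanishes at all revealed $z_i$. Choose a monomial of maximal degree in it and fix all other variables. The restriction is a nonzero function of at most $t$ signs. So the next worker increases the rank with conditional probability at least $\eta^t$.

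Since $n\eta^t\ge2N$, the Chernoff bound shows that spanning fails with probability at most $e^{-n\eta^t/8}\le\varepsilon/d$. A union bound over the cubes proves the first claim.

The indicator of type $c$ at parameter $k$ is a nonzero combination of the $\chi_\alpha$. On the spanning event, every type therefore occurs at every parameter. The target then depends on all $2^td$ unknowns $G_k(c)$, and a number that involves one parameter depends on only one of them. ∎

**Lemma 2** (Features). Put $r=m-1$, $K=\ell^r$ and $\rho=(1+1/\ell)^r-1$. Consider $K$ parameters on which all types $c_{ik}$ are independent and take each value with probability at least $\eta'>0$. There are independent, finite-valued vectors $\phi_i=(y_i,\psi_i)$, each determined by worker $i$'s types and a shared seed, such that
$$\mathbb E\phi_i\phi_i^\top=I,\qquad\|\phi_i\|_\infty^2\le B,\qquad\langle y_i,X_i\rangle=\langle y_i,g\rangle+\langle\psi_i,h\rangle+\langle y_i,\xi_i\rangle . \tag{5}$$
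The constant $B\ge1$ depends only on $\ell,w,\eta'$. The vector $h$ depends only on $H$, and $\mathbb E\|h\|^2\le K\zeta^2$ under Assumption 2. In the balanced model, the same holds on a cube of side $\ell$, with $r=t$ and $B=1$.

*Proof.* Identify $\mathcal C$ with $[m]$ and put $\theta_j=w_j/(w_j+\dots+w_m)$. Let $\pi$ send a sign vector to the position of its first $1$, or to $m$ if there is none. Then $\pi$ maps $\mu$ to $w$.

Label the parameters by $[\ell]^r$. From the seed, draw an independent array $x^i$ for each worker, distributed as $x$. Let $A_i$ be the event that $c_{ik}=\pi(x^i_k)$ for every $k$. Put $q_i=\Pr[A_i\mid x^i]\ge(\eta')^K$ and
$$\phi_i=\frac{\mathbf 1_{A_i}}{\sqrt{q_i}}\,\big(\chi_\alpha(x^i)\big)_\alpha .$$
The entries indexed by $[\ell]^r$ form $y_i$, and those indexed by $\partial$ form $\psi_i$.

The first two claims in (5) follow from orthonormality and the bound on $q_i$. Off $A_i$, the third reads $0=0$. On $A_i$, it is (4) with $\Gamma_k=G_k\circ\pi$. Under Assumption 2, the $h^{(k)}$ are independent and centered, so $\mathbb E\|h\|^2\le K\zeta^2$.

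In the balanced model, take $\theta_j=1/2$ and $\phi_i=(\chi_\alpha(z_i))_\alpha$. ∎

We use the following corner point of the Berger–Tung theorem with decoder side information [5], [6].

> Let $(U_1,\dots,U_n,Z)$ be an i.i.d. finite-alphabet source, where encoder $i$ sees $U_i$ and the decoder sees $Z$. Let each $Y_i$ be produced from $U_i$ by its own finite channel. Then any rates exceeding $I(U_i;Y_i\mid Y_1,\dots,Y_{i-1},Z)$ achieve, as the block length grows, the expected bounded distortion of any symbol-wise estimator based on $(Y_1,\dots,Y_n,Z)$.

**Lemma 3** (Achievability). Put $\epsilon=2BK\delta$. If $\epsilon\le1/2$, then $D(R)\le1/F_n$.

*Proof.* Let $a_i=K^{-1}\mathbb E\|g-\hat g\|^2$ and $b_i=K^{-1}\mathbb E\|h-\hat h\|^2$ after step $i$ of Algorithm 1. We show by induction that
$$a_i\le1/F_i,\qquad b_i\le\rho/F'_i .$$
This holds at $i=0$.

At step $i$, write $\Delta_i=E_i+W_i$, where
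$$E_i=\langle y_i,g-\hat g\rangle+\langle\psi_i,h-\hat h\rangle+\langle y_i,\xi_i\rangle .$$
The current errors are independent of $(\phi_i,\xi_i)$. By (5),
$$\mathbb EE_i^2=K(a_{i-1}+b_{i-1}+s_i)\le KP_i,$$
$$\mathbb E[E_i\langle y_i,g-\hat g\rangle]=Ka_{i-1},\qquad \mathbb E[E_i\langle\psi_i,h-\hat h\rangle]=Kb_{i-1}.$$
Since $\|y_i\|^2\le BK$ and $\mathbb E\|y_i\|^2=K$,
$$\mathbb E[\|y_i\|^2\Delta_i^2]\le K\Big(BKP_i+\frac{P_i}{2R_i}\Big)=\frac K{\gamma_i}.$$
In the same way, $\mathbb E[\|\psi_i\|^2\Delta_i^2]\le\rho K/\gamma_i$.

Put $\kappa=\gamma_i/F_{i-1}$ and $\kappa'=\gamma_i/F'_{i-1}$. Because $\gamma_iP_i\le2\delta$ and $\rho K\ge1$, both are at most $\epsilon\le1/2$. Expanding the updates gives
$$a_i\le(1-2\kappa)a_{i-1}+\frac{\kappa^2}{\gamma_i}\le\frac{1-\kappa}{F_{i-1}}\le\frac1{F_i},$$
$$b_i\le(1-2\kappa')b_{i-1}+\frac{\rho\kappa'^2}{\gamma_i}\le\frac{\rho(1-\kappa')}{F'_{i-1}}\le\frac\rho{F'_i}.$$

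Next we bound the rates. Let $Z=(\phi_1,\dots,\phi_n)$. The prediction $U_i-E_i$ is a function of $(Y_{<i},Z)$. The Gaussian maximum-entropy bound therefore gives
$$I(U_i;Y_i\mid Y_{<i},Z)\le\frac12\log\Big(1+\frac{\mathbb EE_i^2}{\mathbb EW_i^2}\Big)\le\frac12\log(1+2KR_i)<KR_i. \tag{6}$$

To obtain finite alphabets, replace $U_i$ by a finite quantization $\bar U_i$, and $Y_i$ by a finite quantization of $\bar U_i+W_i$, both converging in $L^2$. All predictions and estimates are linear in $Y$, with bounded coefficients that depend on $Z$. Their mean squared errors therefore converge. By data processing, the first inequality of (6) still holds with the new prediction error, so the rate stays below $KR_i$. As distortion we use the conditional expectation of the squared error given $(\bar U,Z)$, which is bounded.

It remains to find long i.i.d. sequences of tiles. The diagonals $\{k+u(1,\dots,1)\bmod\lambda\}_u$ partition the tensor, and distinct parameters on a diagonal use disjoint attributes. Cut each diagonal into tiles and apply Lemma 2 with $\eta'=\eta^t$. In the balanced model, use the diagonals of the grid of cubes. Apply the coding theorem along each diagonal. The leftover parameters form a vanishing fraction and are estimated by zero. ∎

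The next lemma uses the classical CEO converse [3], [4]. We include the proof in the form we need.

**Lemma 4** (Converse). For every $\lambda$, a one-round scheme has error $D\ge D^\star(R)$.

*Proof.* Condition on $H$, the attributes and all seeds. Then the message $M_i$ is a function of $g+\xi_i$, and the laws of $g$ and $\xi_i$ are unchanged. It suffices to bound the conditional error, which we also call $D$.

Put $\bar\xi_i=\mathbb E[\xi_i\mid g,M_i]$ and $\iota_i=\mathbb E\|\bar\xi_i\|^2/(ds_i^2)$. The maximum-entropy bound gives
$$I(\xi_i;M_i\mid g)\ge-\tfrac d2\log(1-s_i\iota_i)\ge\tfrac d2s_i\iota_i. \tag{7}$$

The score of $g$ given $M_{\le j}$ is $-g/V+\sum_{i\le j}\bar\xi_i/s_i$. Its terms are orthogonal, so the mean Fisher information is $dJ_j$, where $J_j=1/V+\sum_{i\le j}\iota_i$.

Write the differential entropy of $g$ given $M_{\le j}$ as $\frac d2\log(2\pi eN_j)$. Stam's inequality [8] says that entropy power times Fisher information is at least $d$. Together with Jensen's inequality, it gives $N_j\ge1/J_j$. Also $N_n\le D$.

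The entropy of $M_{>j}$ given $M_{\le j}$ equals $\frac d2\log(N_j/N_n)+\sum_{i>j}I(\xi_i;M_i\mid g)$. Hence
$$2\sum_{i>j}R_i\ge\sum_{i>j}s_i(J_i-J_{i-1})-\log(DJ_j). \tag{8}$$

Suppose that $D<1/F_n^\star$, and put $\omega_i=J_i-F_i^\star$. Then $\omega_0=0$, and $\omega_n>0$ because $J_n\ge1/D$. Let $j$ be the last index with $\omega_j\le0$. Substituting (1) into (8) and summing by parts gives
$$0\ge s_n\omega_n+\sum_{j<i<n}(s_i-s_{i+1})\omega_i-s_{j+1}\omega_j+\log\frac{F_j^\star}{J_j}+\log\frac1{DF_n^\star}.$$
Every term is nonnegative and the last is positive, a contradiction. ∎

**Proof of Theorem 2.** Lemma 4 gives the left inequality. For the right one, choose $\ell$ with $\rho\le\rho_0$, and put $C=4BK$ and $\beta=(1+\epsilon)^{-2}$. Then $\epsilon\le1/2$ and $1-\beta\le C\delta$.

With $\kappa,\kappa'$ as in Lemma 3, the inequality $x\le(1+x)\log(1+x)$ gives
$$\frac{2R_i}{1+\epsilon}\le\gamma_iP_i=s_i\gamma_i+\kappa+\rho\kappa'\le(1+\epsilon)\Big(s_i\gamma_i+\log\frac{F_i}{F_{i-1}}+L_i\Big),$$
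where $L_i=\rho\log(F'_i/F'_{i-1})$. Put $u_i=\log F_i$, $u_i^\star=\log F_i^\star$ and $\Psi(u)=s_ie^u+u$. The display says that
$$\Psi(u_i)\ge\Psi(u_{i-1})+2\beta R_i-L_i .$$

Define $T$ by $\Psi(Tu)=\Psi(u)+2R_i$, so that $u_i^\star=Tu_{i-1}^\star$. Since $T'(u)=\Psi'(u)/\Psi'(Tu)\in(0,1]$, the map $T$ is increasing and 1-Lipschitz. Since $\Psi$ is convex and $\Psi'\ge1$,
$$u_i\ge(1-\beta)u_{i-1}+\beta Tu_{i-1}-L_i .$$
It follows that
$$u_i^\star-u_i\le(u_{i-1}^\star-u_{i-1})_++(1-\beta)(u_i^\star-u_{i-1}^\star)+L_i .$$
Summing over $i$,
$$\log\frac{F_n^\star}{F_n}\le C\delta\log\frac V{D^\star}+\rho\log\Big(1+\frac{\zeta^2(F_n-F_0)}\rho\Big).$$
If $F_n\ge F_n^\star$, Lemma 3 already gives (2). Otherwise, bound $F_n-F_0$ by $1/D^\star$ and apply Lemma 3. ∎

**Proof of Theorem 3.** Condition on the attributes and the seeds. Consider one group, with transcript $M$, rate $R'$ and error $D'$ per parameter.

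For each type $c$, bundle the vector $G(c)$ with the data of the workers of that type. The $m$ bundles are independent. By the rectangle property, they remain independent given $M$. Let $D_c$ be the minimum mean squared error per parameter of $G(c)$ given $M$. Then $D'\ge m^{-2}\sum_cD_c$.

The Gaussian rate-distortion bound and the AM–GM inequality give
$$R'\ge\sum_c\frac12\log\frac{mV}{D_c}\ge\frac m2\log\frac V{D'} .$$
By convexity, this bound survives averaging over the groups and the conditioning. ∎

### G. Proof of Theorems 4, 5 and Corollary 1

Divide $[0,2R_{\rm tot}]$ into consecutive intervals of lengths $2R_1,\dots,2R_n$, and let $s(x)=s_i$ on the $i$th interval. By (1), $-\log D^\star$ is the final value of the solution of
$$u'(x)=\frac1{1+s(x)e^{u(x)}},\qquad u(0)=-\log V. \tag{9}$$

**Proof of Theorem 4.** (a) Under the cap, the $j$ largest workers occupy at most the last $2\delta j$ units of the interval. The stated allocation therefore minimizes $s(x)$ at every point. The comparison principle for (9) proves the claim.

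(b) Condition as in Lemma 4, and replace each $M_i$ by the full transcript $M$. By the rectangle property, the $\xi_i$ are independent given $(g,M)$. Hence the $\bar\xi_i$ are still orthogonal, (7) still holds, and $1/J_n\le N_n\le D$. The entropy of $M$ is $I(g;M)+\sum_iI(\xi_i;M\mid g)$, so
$$2R_{\rm tot}\ge\log\frac VD+\sum_is_i\iota_i\ge\log\frac VD+s\Big(\frac1D-\frac1V\Big).$$
The right side is convex in $D$, so the conditioning can be removed.

For attainability, share $R_{\rm tot}$ equally among the workers with variance $s$. Then (1) telescopes to equality in (3) at $D=D^\star$. Since $\delta\to0$, Theorem 2 applies. ∎

**Proof of Corollary 1.** Lemma 4 is unchanged. Given $\varepsilon>0$, martingale convergence yields a finite partition of the type space into cells of positive measure, such that the cell averages $\bar H_k$ satisfy $\mathbb E\int(H_k-\bar H_k)^2dw\le\varepsilon$. Treat the cells as types, and absorb $(H_k-\bar H_k)(c_{ik})$ into $\xi_{ik}$.

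Lemma 3 needs only two properties of $\langle y_i,\xi_i\rangle$. It must have mean zero given $\phi_i$, $g$, $H$ and the earlier workers' data, and its second moment must be at most $Ks_i$. Both hold with $s_i+\varepsilon$ in place of $s_i$. Indeed, the residuals on a diagonal are conditionally independent and centered, and weighting by $y_{ik}^2$ gives the cell of $c_{ik}$ its law under $w$.

Let $\tilde u$ solve (9) with $s+\varepsilon$. Then $\tilde u\le u\le-\log D^\star$, so $\tilde u'\ge u'/(1+\varepsilon/D^\star)$. The benchmark thus changes by a factor that tends to one, uniformly, as $\varepsilon\to0$. ∎

**Proof of Theorem 5.** Fix a type $c$ and set $G(c')=0$ for all $c'\ne c$. Only populations with $c\in S_u$ then send nonzero numbers, while $g=w_cG(c)$ ranges over $\mathbb R^d$. These populations must send at least $d$ numbers in total. Doing this for every $c$ gives the lower bound.

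For the upper bound, take a rational optimum $x_u=a_u/q$. Choose $\sum_ua_u$ vectors in $\mathbb R^q$ such that any $q$ of them are independent, and give $a_u$ of them to population $u$. For each $c$, the populations with $c\in S_u$ hold a spanning set.

On a block of $q$ parameters, expand $w_cG(c)\in\mathbb R^q$ in that spanning set and sum over $c$. This writes the block of $g$ as a combination of the chosen vectors. The coefficient of a vector held by population $u$ has the form
$$\sum_{k\le q}\sum_{c\in S_u}\alpha_{kc}G_k(c).$$
This is the uniform average of $|S_u|\sum_k\alpha_{kc_k}G_k(c_k)$ over $(c_1,\dots,c_q)\in S_u^q$. A worker with types $(c_1,\dots,c_q)$ can compute the latter quantity.

If $|S_u|=1$, one worker sends the coefficient. Otherwise, apply Lemma 2 with blocks as parameters and $S_u^q$ as the type set. The $\phi_i$ are i.i.d. with second-moment matrix $I$, so they span with probability tending to one. By (5), $(1+\rho)K$ numbers then deliver this coefficient for $K$ blocks.

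The total is $(1+\rho)\tau d$, plus $m$ numbers for each of the boundedly many leftover parameters. Taking $\ell$ large makes $\rho$ small for every population. ∎

## V. Evaluation

We ran no training experiments. Table I evaluates Theorem 1 near the compression ratio $0.1\%$ used in [1].

TABLE I: Numbers sent in total for one exact aggregation.

| Order $t$ | Side $\ell$ | Ratio per worker (at most) | Speakers per tile | Aligned | Parameter by parameter | IID |
|---|---|---|---|---|---|---|
| 2 | 32 | 0.098% | 1089 | $1.06d$ | $4d$ | $d$ |
| 3 | 10 | 0.100% | 1331 | $1.33d$ | $8d$ | $d$ |
| 4 | 6 | 0.077% | 2401 | $1.85d$ | $16d$ | $d$ |

## VI. Related Works

**Compression under heterogeneity:** The analyses in [1], [2] give upper bounds for specific algorithms. Methods with memory, such as EF21 [22], remove $\zeta$ by compressing differences between iterations. Our results concern a single aggregation without memory, and Theorem 2 compares against all one-round encoders.

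**Rate-distortion limits:** Zhang et al. [9] model aggregation as a CEO problem. Yang et al. [10] apply Berger–Tung coding to correlated updates. Formula (3) is Oohama's many-agent formula for IID observations [3], and successive decoding for that problem is studied in [7]. What is new here is that Non-IID workers can attain the IID limit. The matching results in [11]–[13] and the lattice codes in [14] treat sources with a fixed covariance. Our gain comes from the way the covariance varies across parameters.

**Alignment and coding:** The algebra in Lemma 1 is borrowed. Extracting a top coefficient is the step behind Reed's decoder [15], and the balanced scheme is essentially the transpose of the subcube code of Ishai et al. [16]. Confining interference to a common subspace goes back to interference alignment [17]. Our use of matching random patterns resembles its ergodic version [18]. Related ideas reduce traffic in storage repair [19], gradient coding [20] and coded shuffling [21], and the covering step in Theorem 5 follows [20]. These last three works rely on deliberately stored, exact redundancy. Theorem 2 uses only statistical similarity and keeps the optimal constant in the presence of sampling noise.

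## VII. Conclusion

When heterogeneity is explained by known attributes that vary across parameters, it has no asymptotic cost under aggressive compression. The optimal error is then the IID value (1) for every allocation, while separate compression can need $m$ times the budget.

The results have three limits. The attribute model is an idealization. Outside the balanced model, our constant $C$ is exponential in the tile size, so the limit is approached slowly. Finally, with gradient noise we characterize one aggregation, and a corresponding theorem for a whole training run remains open.
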